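# Sampling from an Unknown Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical beta copula arose from an attempt to turn the ranks of a multivariate sample into a sample from its copula. We determine how well any procedure can do this when the margins are unknown and the $d$-variate copula density is positive and Hölder of order $s$. With $n$ observations, the minimax total variation distance between the law of one generated vector and the copula is $n^{-\kappa+o(1)}$, where $\kappa=\min\{s/2,\,(2s+d-2)/(d+2)\}$. A draw from the empirical beta copula attains this exponent if and only if $s\le2$.

If the number of observations may be random, the error can be removed completely. We construct a rank-based estimator that is a genuine copula and is exactly unbiased. The optimal tail exponent of the sample size is $s/(2s+d)$, the exponent of density estimation. Approximate sampling is thus much easier than estimating the density, whereas exact sampling is as hard.

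*Keywords:* Bernoulli factory, Copula, Empirical beta copula, Exact simulation, Minimax bias, Ranks

## 1 Introduction

Consider independent random vectors $X_i=(X_{i,1},\dots,X_{i,d})$, $i\ge1$, with a common continuous distribution function $F$, margins $F_1,\dots,F_d$ and copula $C$. The vectors $U_i=(F_1(X_{i,1}),\dots,F_d(X_{i,d}))$ are a sample from $C$, but they cannot be computed when the margins are unknown. What is available is the rank $R_{i,j}$ of $X_{i,j}$ among $X_{1,j},\dots,X_{n,j}$.

Segers, Sibuya and Tsukahara [18], in a variant of a construction of Baker [2], replaced each rank by the corresponding order statistic of a fresh uniform sample. A randomly chosen row of the resulting array is a draw from their *empirical beta copula* $\mathbb C_n^\beta$. This is a genuine copula, with density
$$
u\mapsto\frac1n\sum_{i=1}^n\prod_{j=1}^d b_{R_{i,j}}(u_j),
$$
where $b_r$ is the density of the beta distribution $\mathcal B(r,n+1-r)$.

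The idea behind the construction is that these rows resemble a sample from $C$. Weak convergence of $\sqrt n(\mathbb C_n^\beta-C)$ is proved in [18] and, with weights, in Berghaus and Segers [3]. Kiriliouk et al. [12] and Kojadinovic and Yi [13] justify resampling from $\mathbb C_n^\beta$ and related smoothers, and Coblenz et al. [7] use it as a generative model. This theory concerns distribution functions at the scale $n^{-1/2}$. It does not say how close the law of the generated vector is to $C$, whether another procedure does better, or whether the resemblance can be made exact. We answer these three questions.

We judge a procedure by the total variation distance between $C$ and the unconditional law of its output, as Raskhodnikova et al. [16] do in private sampling. For a draw from an estimator $\widehat C$, this distance is the largest bias of $\int f\,d\widehat C$ over all measurable $f$ with $|f|\le1$. For densities of smoothness $s$, two exponents govern the problem:
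$$
\kappa=\min\Bigl\{\frac s2,\ \frac{2s+d-2}{d+2}\Bigr\},\qquad \gamma=\frac{s}{2s+d}.
$$

Theorem 3.3 states that the minimax error with $n$ observations is $n^{-\kappa+o(1)}$. For $s\le2$, the exponent is free of the dimension and the empirical beta copula attains it without tuning. For $s>2$, the empirical beta copula is not optimal, and a rejection sampler is. Theorem 4.5 states that exact sampling is possible with a random number $N$ of observations, and that the best tail exponent of $N$ is $\gamma$. Both lower bounds apply to all procedures, rank-based or not, and persist when the margins are known up to one real parameter.

The exponent $\gamma$ is familiar from density estimation; see Stone [19] and, for copulas, Autin et al. [1]. Exact simulation from an unknown source has mainly been studied for coins and dice. Keane and O'Brien [11] gave the existence criterion for coins, while Holtz et al. [9] and Taylor [20] relate the tail of the cost to smoothness. The random truncation of McLeish [15] and Rhee and Glynn [17] removes bias but may destroy positivity (Jacob and Thiery [10]). Koskela et al. [14] preserve positivity for smooth functions of one probability, and Blanchet and Zhang [4] use unbiased density estimators to simulate diffusions. We borrow from these works where indicated. To our knowledge, neither of the two theorems has a precedent for copulas.

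Section 2 fixes the framework, bounds the bias of the empirical beta copula and prepares two tools. Fixed sample sizes are treated in Section 3 and exact sampling in Section 4. Section 5 contains some final remarks.

## 2 Samplers and the empirical beta copula

### 2.1 Definitions

Fix $d\ge2$, $s>0$ and $0<\delta<1<L$. With $k$ the largest integer strictly below $s$, let $\|f\|_{(s)}$ be the maximum of the supremum norms of the partial derivatives of $f$ of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. Let $\mathcal C$ be the set of copulas with a density $c$ satisfying
$$
\|c\|_{(s)}\le L,\qquad c\ge\delta .
$$
Let $\mathcal F$ be the set of continuous distribution functions with copula in $\mathcal C$. By the Arzelà–Ascoli theorem, $\mathcal C$ is compact in the uniform metric, and $C\mapsto c$ is uniformly continuous on it in the supremum norm. We write $\|\mu\|_{\rm TV}=\sup_{|f|\le1}|\int f\,d\mu|$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

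Let $\xi$ be auxiliary randomness, independent of the data. A *sampler* consists of an almost surely finite stopping time $N$ for $\mathcal G_n=\sigma(\xi,X_1,\dots,X_n)$ and a $\mathcal G_N$-measurable output $V\in[0,1]^d$. It has *size $n$* if $N\equiv n$. It is *exact* if $V\sim C$ for every $F\in\mathcal F$. It is a *rank sampler* if $X_1,\dots,X_n$ can be replaced by their ranks in the definition of $\mathcal G_n$. When studying rank samplers, we may assume that $X_i=U_i$.

The symbols $\lesssim$ and $O(\cdot)$ refer to large sample sizes. Their constants depend only on $d,s,\delta,L$ and on auxiliary quantities that are declared fixed. A quantity is *negligible* if it is eventually smaller than every negative power of the sample size. Put $p_{m,k}(u)=\binom mk u^k(1-u)^{m-k}$.

We use two elementary facts. First, if $Z$ is a random point of the cube with $|\mathrm EZ-v|\lesssim1/n$ and $\mathrm E|Z-v|^2\lesssim1/n$, then Taylor's formula gives
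$$
|\mathrm Ec(Z)-c(v)|\lesssim n^{-\min(s,2)/2}.\tag{2.1}
$$
Second, let $\rho$ be a probability density on $[0,1]$, and let $f^{[j]}$ denote the $j$th one-dimensional margin of a bounded function $f$. All one-dimensional margins of
$$
T_\rho f(u)=f(u)-\sum_{j=1}^d f^{[j]}(u_j)\prod_{i\ne j}\rho(u_i)+(d-1)\Bigl(\int f\Bigr)\prod_{i=1}^d\rho(u_i)\tag{2.2}
$$
vanish, and $T_\rho f=f$ if those of $f$ vanish. For $\rho\equiv1$, we have $\|T_1f\|_\infty\le2d\|f\|_\infty$.

### 2.2 Bias of the empirical beta copula

**Proposition 2.1.** *We have*
$$
\frac1n\lesssim\sup_{F\in\mathcal F}\|\mathrm E\mathbb C_n^\beta-C\|_{\rm TV}\lesssim n^{-s/2}+\frac{\log n}{n}.
$$

*Proof.* For $|f|\le1$ and $r\in\{1,\dots,n\}^d$, put $\varphi(r)=\int f(v)\prod_jb_{r_j}(v_j)\,dv$. Arguments larger than $n$ are read as $n$. Then $\mathrm E\int f\,d\mathbb C_n^\beta=\mathrm E\varphi(R_{1,1},\dots,R_{1,d})$.

For real $r\in[1,n]$, the densities $b_r$ form an exponential family with statistic $\log\{v/(1-v)\}$. Its variance $\sigma_r^2$ is a sum of two trigamma values and is at most $2/r+2/(n+1-r)$. The first two derivatives of $b_r$ in $r$ have $L^1$ norms at most $\sigma_r$ and $2\sigma_r^2$. Hence the forward differences of $\varphi$ satisfy
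$$
|\Delta_j\varphi|\lesssim w,\qquad|\Delta_j\Delta_k\varphi|\lesssim w^2,\qquad w(r)=\sum_{j}\min(r_j,n+1-r_j)^{-1/2}.\tag{2.3}
$$
Bounded shifts of $r$ change $w$ by a bounded factor. Define $S(u)$ by $S_j(u)=1+\#\{d<i\le n:U_{i,j}<u_j\}$. For uniformly distributed $u$, each $S_j(u)$ is uniform on $\{1,\dots,n-d+1\}$, so
$$
\int\mathrm Ew(S(u))\,du\lesssim n^{-1/2},\qquad\int\mathrm Ew(S(u))^2\,du\lesssim\frac{\log n}n.\tag{2.4}
$$

Given $U_1=u$, the rank vector of $U_1$ is $S(u)+A(u)$, where $A(u)$ counts the contributions of $U_2,\dots,U_d$. Thus
$$
\mathrm E\int f\,d\mathbb C_n^\beta=\int c(u)\,\mathrm E\varphi(S(u)+A(u))\,du.\tag{2.5}
$$
The diagonal vector $(U_{1,1},\dots,U_{d,d})$ is uniform on the cube. Given that it equals $u$, we can likewise write $(R_{1,1},\dots,R_{d,d})=S(u)+B(u)$. Both $A(u)$ and $B(u)$ lie in $\{0,\dots,d-1\}^d$ and are independent of $S(u)$.

Let $O_r$ be the vector whose $j$th coordinate is the $r_j$th order statistic of $U_{1,j},\dots,U_{n,j}$. For bounded $g$ and $\psi$,
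$$
\sum_{i_1,\dots,i_d}g(U_{i_1,1},\dots,U_{i_d,d})\,\psi(R_{i_1,1},\dots,R_{i_d,d})=\sum_rg(O_r)\psi(r).
$$
A fraction $O(1/n)$ of the index tuples contains a repetition. Taking expectations gives
$$
\int g(u)\,\mathrm E\psi(S(u)+B(u))\,du=n^{-d}\sum_r\psi(r)\,\mathrm Eg(O_r)+O(\|g\|_\infty\|\psi\|_\infty/n).\tag{2.6}
$$
For $g=c$ and $\psi=\varphi$, the main term equals $\int f(v)\,\mathrm Ec(Z_v)\,dv$. Here $Z_v$ is $O_r$ evaluated at independent indices $r_j\sim1+\mathrm{Bin}(n-1,v_j)$. By (2.1), this term is $\int f\,dC+O(n^{-\min(s,2)/2})$.

It remains to replace $A$ by $B$ in (2.5). By (2.3) and (2.4), this costs $O(n^{-1/2})$, which suffices if $s\le1$. Let $s>1$. The functions
$$
a_j(u)=\mathrm EA_j(u)-\mathrm EB_j(u)=\sum_{k\ne j}\{u_j-\mathrm P(U_{1,j}<u_j\mid U_{1,k}=u_k)\}
$$
are then Lipschitz, uniformly over $\mathcal C$. The bound on second differences shows that the cost of the replacement is
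$$
\sum_j\int c(u)a_j(u)\,\mathrm E\Delta_j\varphi(S(u)+B(u))\,du+O(n^{-1}\log n).
$$
Apply (2.6) with $g=ca_j$ and $\psi=\Delta_j\varphi$. We have $\mathrm Eg(O_r)=g(r/(n+1))+O(n^{-1/2})$, and the average of $w$ is $O(n^{-1/2})$. So the $j$th integral is
$$
n^{-d}\sum_r\Delta_j\varphi(r)\,g(r/(n+1))+O(1/n),
$$
which is $O(1/n)$ by summation by parts. This proves the upper bound.

For the lower bound, take $f(u)=(1-2u_1)(1-2u_2)$ and $c=1+\vartheta f$ with a small fixed $\vartheta>0$. Then $\int f\,dC=\vartheta/9$, and Kendall's tau of the first two coordinates is $2\vartheta/9$. From $n+1-2R_{1,j}=\sum_{k\neq1}\operatorname{sgn}(U_{k,j}-U_{1,j})$ we obtain
$$
\mathrm E\int f\,d\mathbb C_n^\beta=\frac{n(n-1)}{(n+1)^2}\cdot\frac\vartheta9 .\qquad\Box
$$

### 2.3 Rank-based kernel estimators

We need estimators whose bias stays small even when a typical kernel window contains no observation. The error due to ranking is removed by extrapolation, as in Butzer's combinations of Bernstein polynomials [5].

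**Lemma 2.2.** *Fix $\varepsilon\in(0,1/2)$. Let $m^{-1/2+\varepsilon}\le h\le1/2$, $v\in[0,1]^d$, and let $\alpha$ be a multi-index with $|\alpha|<s$. There is a statistic $D_{\alpha,h}(v)$ of the ranks of $m$ observations such that, uniformly in $h$, $v$ and $C\in\mathcal C$:*

1. $|\mathrm ED_{\alpha,h}(v)-\partial^\alpha c(v)|\lesssim h^{s-|\alpha|}$;
2. $|D_{\alpha,h}(v)|\lesssim h^{-|\alpha|}\{1+(\log m)^2/(mh^d)\}$ *for every sample;*
3. *if $mh^d\ge1$, then $\|D_{0,h}(v)-c(v)\|_p\lesssim h^s+(mh^d)^{-1/2}$ for each fixed $p\ge2$.*

*Proof.* Choose a smooth $K$ supported in $(0,1)^d$ with $\int KP=\partial^\alpha P(0)$ for all polynomials $P$ of degree less than $s$. Let $\sigma_j=1$ if $v_j\le1/2$ and $\sigma_j=-1$ otherwise, and put
$$
K_v(u)=\sigma^\alpha h^{-d-|\alpha|}K\bigl(\sigma_1(u_1-v_1)/h,\dots,\sigma_d(u_d-v_d)/h\bigr).
$$
Its support lies in the cube, and $\int K_vc=\partial^\alpha c(v)+O(h^{s-|\alpha|})$.

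Fix an integer $k\ge(s+d)/(2\varepsilon)$ and put $m'=\lfloor m/(k+1)^2\rfloor$. Use $U_1,\dots,U_{m'}$ as the main block, and form further disjoint blocks of sizes $lm'$, $l=1,\dots,k$. Let $G_l(u)$ be the vector of marginal empirical distribution functions of block $l$. Choose weights with $\sum_l\lambda_l=1$ and $\sum_l\lambda_ll^{-i}=0$ for $1\le i<k$. Define the rank statistic
$$
D'=\frac1{m'}\sum_{i=1}^{m'}\sum_{l=1}^k\lambda_lK_v(G_l(U_i)).
$$

The vector $G_l(u)-u$ is an average of $lm'$ bounded, centered, independent copies of one random vector. Its mixed moments of orders $1,\dots,k-1$ are therefore polynomials in $1/(lm')$ of degree less than $k$, without constant term. The weights annihilate them. Its $k$th absolute moment is $O(m^{-k/2})$. Taylor's formula gives
$$
\sum_l\lambda_l\mathrm EK_v(G_l(u))=K_v(u)+O\bigl(h^{-d-|\alpha|}(mh^2)^{-k/2}\bigr).
$$
By the choice of $k$, the statistic $D'$ satisfies 1.

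By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_l\sup_u|G_l(u)-u|_\infty\le h$ outside an event of negligible probability. Then only points $U_i$ within $2h$ of $v$ contribute to $D'$. Their number $\nu$ is binomial, and is $O(mh^d+\log^2m)$ outside another such event. Let $D_{\alpha,h}(v)$ be $D'$ truncated at the resulting bound, which is the one in 2. Since $D'$ is bounded by a power of $m$, truncation has a negligible effect in every $L^p$.

For 3, outside the exceptional events, $D'$ differs from $m'^{-1}\sum_iK_v(U_i)$ by at most a constant times
$$
h^{-d-1}\,(\nu/m)\,\max_l\sup_u|G_l(u)-u|_\infty .
$$
This has $L^p$ norm $O(h^{-1}m^{-1/2})$, which is $O((mh^d)^{-1/2})$ because $d\ge2$. Rosenthal's inequality for the ordinary kernel estimator completes the proof. $\Box$

### 2.4 A family with one unknown marginal parameter

Both lower bounds use the following family. Fix a smooth $\zeta$ on $[0,1]$ with $\zeta(0)=\zeta(1)=0$ and $\zeta=1$ on $[1/8,7/8]$. Fix $\theta_0\in(0,1/8]$ with $\theta_0\|\zeta'\|_\infty\le1/2$. Let $Q=[1/4,3/4]^d$ and $e_1=(1,0,\dots,0)$.

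**Lemma 2.3.** *Let $|\theta|\le\theta_0$. Let $\psi$ be smooth and supported in $Q$, with vanishing one-dimensional margins and $\|\psi\|_{(s)}\le\min(L-1,1-\delta,1/2)$. Then*
$$
f_{\theta,\psi}(x)=1+\theta\zeta'(x_1)+\psi(x)=\{1+\theta\zeta'(x_1)\}\{1+\psi(x)\}
$$
*takes values in $[1/2,3/2]$ on the cube and is the density of a member of $\mathcal F$. Its copula density is $1+\psi(u-\theta e_1)$.*

*Proof.* The supports of $\zeta'(x_1)$ and $\psi(x)$ are disjoint. The first marginal distribution function is $x+\theta\zeta(x)$, which is increasing and equals $x+\theta$ on $[1/4,3/4]$. The other margins are uniform. Dividing by the first marginal density gives the copula density. $\Box$

For $h$ with $1/(2h)\in\mathbb N$, partition $Q$ into cubes $Q_k=z_k+[0,h]^d$. For a fixed smooth $\varphi$ supported in $(0,1)^d$, write $\varphi_k(x)=\varphi((x-z_k)/h)$. Because the supports are disjoint,
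$$
\Bigl\|\sum_k\tau_k\varphi_k\Bigr\|_{(s)}\lesssim h^{-s}\qquad\text{whenever all }|\tau_k|\le1.\tag{2.7}
$$

## 3 Sampling from a fixed number of observations

Let
$$
\mathcal E_n=\inf\ \sup_{F\in\mathcal F}\|\mathrm{law}(V)-C\|_{\rm TV},
$$
where the infimum is over all samplers of size $n$.

The second term in $\kappa$ has an informal explanation. The data locate $U_i$ only up to $n^{-1/2}$. To undo this blur at scale $h$, one must subtract, near each observation, a fraction $1/(nh^2)$ of its mass. A probability measure can take that mass only from neighboring observations, and on average there are $nh^d$ of them. Correction is thus possible down to $h^{d+2}=n^{-2}$, which leaves an error of $h^s/(nh^2)$.

### 3.1 Upper bound

**Proposition 3.1.** *For each fixed $\eta>0$, there are rank samplers of size $n$ whose output density $q_C$ satisfies*
$$
\sup_{C\in\mathcal C}\|q_C-c\|_\infty\lesssim n^{-\kappa+\eta}.
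$$
*Conditionally on the ranks, the output has a bounded density.*

*Proof.* *The proposal.* Take one observation and $d$ further blocks of size $m$. Let $k_j$ count the members of block $j$ that lie below the first observation in coordinate $j$. Draw $V_j\sim\mathcal B(k_j+1,m+1-k_j)$ independently. Given that the first observation is $u$, the density of $V$ is the Bernstein–Durrmeyer kernel
$$
\prod_{j=1}^d(m+1)\sum_{k=0}^mp_{m,k}(u_j)\,p_{m,k}(v_j).
$$
The kernel is symmetric. Hence $V$ has density $g(v)=\mathrm Ec(Z_v)\in[\delta,L]$, where $Z_v$ is drawn from the kernel started at $v$. Moreover, $|\mathrm EZ_v-v|\lesssim1/m$ and $\mathrm E|Z_v-v|^p\lesssim m^{-p/2}$. If $s\le2$, then (2.1) finishes the proof.

From now on, let $s>2$. We suppress the argument $v$; all bounds are uniform in it. By Taylor's formula,
$$
a:=c-g=\sum_{1\le|\alpha|<s}\mu_\alpha\,\partial^\alpha c+O(m^{-s/2}),\qquad|\mu_\alpha|\lesssim m^{-\max(|\alpha|,2)/2},
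$$
where $\mu_\alpha=-\mathrm E(Z_v-v)^\alpha/\alpha!$ does not depend on $C$. In particular, $a=O(1/m)$. We seek a small and nearly unbiased estimator of $a/g$.

*Estimating the correction.* Fix a small $\varepsilon>0$ and put
$$
h=m^{-2/(d+2)+\varepsilon}\le H=m^{-1/d+\varepsilon},\qquad\ell=\lceil\log^2m\rceil .
$$
For $b\in\{h,H\}$, define $\hat a_b=\sum_\alpha\mu_\alpha D_{\alpha,b}$ and $\hat g_b=D_{0,b}-\hat a_b$. Since $mb^2\ge m^{2\varepsilon}$, Lemma 2.2 gives
$$
\mathrm E\hat a_b=a+O(b^{s-2}/m),\qquad\mathrm E\hat g_b=g+O(b^s),\tag{3.1}
$$
$$
mb^2|\hat a_b|+|\hat g_b|\lesssim1+\ell/(mb^d).\tag{3.2}
$$

We have $mH^d=m^{d\varepsilon}$. By part 3 of the lemma and (3.2), the event $\hat g_H\notin[0,2L]$ thus has negligible probability. Take $\ell$ independent copies $\hat g^{(i)}$ of $\hat g_H$, truncated to $[0,2L]$, and put
$$
\hat I=\frac1{2L}\sum_{k=0}^{\ell}\prod_{i=1}^k\Bigl(1-\frac{\hat g^{(i)}}{2L}\Bigr).
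$$
Then $0\le\hat I\lesssim\ell$. Summing the geometric series shows that $I:=\mathrm E\hat I=1/g+O(H^s)$.

Compute $\hat a_h$, $\hat a_H$, $\hat g_h$, $\hat I$ and a second copy $\hat I'$ from disjoint sets of observations. Define
$$
W=\hat a_h\hat I+\hat a_H\hat I\,(1-\hat g_h\hat I').
$$
By (3.2),
$$
|W|\lesssim\frac{\ell^2}{mh^2}\Bigl(1+\frac{\ell}{mh^d}\Bigr)\lesssim\ell^3m^{-2\varepsilon},
$$
so $|W|\le1/2$ for large $m$. Write $a_H=\mathrm E\hat a_H$. By (3.1) and independence,
$$
\mathrm EW=aI+a_HI(1-gI)+O(h^{s-2}/m).
$$
The main terms satisfy
$$
\frac ag-aI-a_HI(1-gI)=(1-gI)\Bigl(\frac ag-a_HI\Bigr)=O(H^{2s-2}/m).
$$
Since $(2s-2)/d>2(s-2)/(d+2)$, we have $H^{2s-2}\le h^{s-2}$ for small $\varepsilon$. Therefore
$$
g\,(1+\mathrm EW)=c+O(h^{s-2}/m).\tag{3.3}
$$

*Rejection.* Generate a proposal $V$, compute $W(V)$ from fresh observations, and accept with probability $\{1+W(V)\}/2\ge1/4$. Make at most $\ell$ independent attempts, and output a uniform vector if all of them fail. Failure has negligible probability. An accepted vector has density proportional to the left-hand side of (3.3), so $\|q_C-c\|_\infty\lesssim h^{s-2}/m$.

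The procedure uses $O(\ell^2m)$ observations, so we may take $m\asymp n/\log^4n$. Finally, $h^{s-2}/m=m^{-\kappa+(s-2)\varepsilon}$ and $\varepsilon$ is arbitrarily small. Given the ranks, the output density is dominated by a finite sum of bounded beta product densities. $\Box$

### 3.2 Lower bound

We test the response of a sampler against a kernel that is positive on the diagonal but nonpositive at the distances forced by the blur. The final integration by parts is the device behind the van Trees inequality [8] and the score attack of Cai et al. [6].

**Proposition 3.2.** *Fix $\varepsilon\in(0,1/4)$ and put $r=n^{-1/2-\varepsilon}$. If $r\le h\le n^{-(2+3\varepsilon)/(d+2)}$ and $1/(2h)\in\mathbb N$, then*
$$
\mathcal E_n\gtrsim n^{-\varepsilon}h^{s-2}r^2 .
$$

*Proof.* Consider a sampler of size $n$ with maximal error $\mathcal E$ over $\mathcal F$.

*The kernel.* Fix a nonzero smooth $\chi$ supported in $(0,1)^d$ with $0\le\chi\le1$. Put
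$$
\Gamma(x,y)=\sum_k\chi_k(x)\chi_k(y)\,\frac{r^2-(x_1-y_1)^2}{h^2}=\sum_k\sum_{l=0}^2\varphi_{kl}(x)\,\omega_{kl}(y).
$$
Here $\varphi_{kl}(x)=\chi_k(x)\{(x_1-z_{k,1})/h\}^l$, and the $\omega_{kl}$ arise by expanding the square. Each $\omega_{kl}$ is supported in $Q_k$, and $\sum_{k,l}|\omega_{kl}|\le4$.

Fix a smooth density $\rho$ supported in $[1/4,3/4]$, and let $\widetilde\Gamma(x,y)=\sum_{k,l}T_\rho\varphi_{kl}(x)\,\omega_{kl}(y)$. Each margin of $\varphi_{kl}$ is bounded by $h^{d-1}$ and supported in a side of $Q_k$. So (2.2) gives
$$
|\widetilde\Gamma(x,y)-\Gamma(x,y)|\lesssim h^d+h^{d-1}\sum_j\mathbf 1\{|x_j-y_j|\le h\}.\tag{3.4}
$$

*The response of the sampler.* For $\tau_{kl}\in[-1,1]$, let $\psi_\tau=t\sum_{k,l}\tau_{kl}T_\rho\varphi_{kl}$, where $t$ is a small constant times $h^s$. The operator $T_\rho$ is bounded in the Hölder norm, so Lemma 2.3 applies by (2.7). Let $\mathrm E_{\theta,\tau}$ refer to data with density $f=f_{\theta,\psi_\tau}$. Put $Y=V-\theta e_1$ and
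$$
B_{kl}(\theta,\tau)=\mathrm E_{\theta,\tau}\,\omega_{kl}(Y)-\int\omega_{kl}\,(1+\psi_\tau).
$$
The integral is the value that the expectation would have if $V$ followed the true copula. Hence
$$
\sum_{k,l}|B_{kl}|\le4\mathcal E.\tag{3.5}
$$
Differentiating the likelihood yields
$$
\frac1t\sum_{k,l}\frac{\partial B_{kl}}{\partial\tau_{kl}}=\mathrm E_{\theta,\tau}\sum_{i=1}^n\frac{\widetilde\Gamma(X_i,Y)}{f(X_i)}-\int\widetilde\Gamma(y,y)\,dy.\tag{3.6}
$$

Since $nh\ge n^{1/4}$, the largest number of observations in a coordinate strip of width $2h$ has expectation $O(nh)$. By (3.4), replacing $\widetilde\Gamma$ by $\Gamma$ in (3.6) costs $O(nh^d)$. This is $O(n^{-\varepsilon}r^2/h^2)$ by the upper bound on $h$.

Next, $\int\Gamma(y,y)\,dy=A\,r^2/h^2$ with $A=2^{-d}\int\chi^2>0$. Also $\Gamma\le r^2/h^2$, and $\Gamma(X_i,Y)$ can be positive only for the indices counted by
$$
Z_\theta=\#\{i\le n:|X_{i,1}-V_1+\theta|\le r,\ |X_{i,j}-V_j|\le h\text{ for all }j\ge2\}.
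$$
It follows that, uniformly in $\theta$, $\tau$ and the sampler,
$$
\sum_{k,l}\frac{\partial B_{kl}}{\partial\tau_{kl}}\le\frac{tr^2}{h^2}\{2\,\mathrm E_{\theta,\tau}Z_\theta-A+o(1)\}.\tag{3.7}
$$

*The unknown margin.* Denote the average over $\theta\in[0,n^{-1/2}]$ by $\langle\cdot\rangle$. Let $Z^*$ be the largest number of observations in a box with sides $3n^{-1/2},2h,\dots,2h$. For each realization of the data and of $V$,
$$
Z_\theta\le Z^*,\qquad\langle Z_\theta\rangle\le2r\sqrt n\,Z^*=2n^{-\varepsilon}Z^*.
$$
Since $2(d-1)/(d+2)\ge1/2$, these boxes have volume $O(1/n)$. Binomial tail bounds on a grid of boxes give $\mathrm E_{0,\tau}(Z^*)^2\lesssim\log^2n$.

The likelihood ratio of $(\theta,\tau)$ to $(0,\tau)$ is $\prod_i\{1+\theta\zeta'(X_{i,1})\}$. Its second moment is $(1+\theta^2\int\zeta'^2)^n=O(1)$. By the Cauchy–Schwarz inequality,
$$
\langle\mathrm E_{\theta,\tau}Z_\theta\rangle\lesssim\bigl(\mathrm E_{0,\tau}\langle Z_\theta^2\rangle\bigr)^{1/2}\lesssim n^{-\varepsilon/2}\log n .
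$$
For large $n$ and every $\tau$, the average of (3.7) is therefore at most $-Atr^2/(2h^2)$.

*Integration by parts.* Fix $p\ge d/\varepsilon$. Let the $\tau_{kl}$ be independent with density proportional to $(1-x^2)^p$. The variables $S_{kl}=2p\tau_{kl}/(1-\tau_{kl}^2)$ have finite $p$th moments, and there are $O(n^d)$ of them. Thus $\mathrm E\max|S_{kl}|\lesssim n^\varepsilon$. Using (3.5),
$$
\frac{Atr^2}{2h^2}\le\Bigl|\mathrm E\sum_{k,l}\Bigl\langle\frac{\partial B_{kl}}{\partial\tau_{kl}}\Bigr\rangle\Bigr|=\Bigl|\mathrm E\sum_{k,l}S_{kl}\langle B_{kl}\rangle\Bigr|\lesssim n^\varepsilon\mathcal E.\qquad\Box
$$

### 3.3 The minimax exponent

**Theorem 3.3.** *For all $d\ge2$ and $s>0$,*
$$
\mathcal E_n=n^{-\kappa+o(1)},\qquad\kappa=\min\Bigl\{\frac s2,\ \frac{2s+d-2}{d+2}\Bigr\}.
$$
*Rank samplers attain this exponent. A draw from the empirical beta copula attains it if and only if $s\le2$.*

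*Proof.* The upper bound is Proposition 3.1. For the lower bound, apply Proposition 3.2 with $h\asymp r$ if $s\le2$ and with $h\asymp n^{-(2+3\varepsilon)/(d+2)}$ if $s>2$. Then let $\varepsilon\downarrow0$. The last assertion follows from Proposition 2.1, since $\kappa=s/2$ for $s\le2$ and $\kappa>1$ otherwise. $\Box$

**Remark 3.4.** The lower bound is caused by positivity. The moments $\int\prod_ju_j^{k_j}\,dC$ with all $k_j\le(n-1)/d$ are probabilities of rank events. The $L^2$ projection of $c$ onto the corresponding polynomials therefore has an unbiased signed estimator. By Jackson's theorem, its bias as an estimator of $c$ is only $O(n^{-s})$ in total variation.

**Remark 3.5.** For $d=2$, genuine copula estimators attain $\kappa=s/2$ for every $s$. Take $D=D_{0,h}$ with $m=n$ and $h=n^{-1/2+\varepsilon}$. On each quadrant, $D$ is Lipschitz with a constant polynomial in $n$. Lemma 2.2 and a union bound give $\|D-c\|_\infty\le\delta/4$ outside an event of negligible probability. Use $1+T_1(D-1)=c+T_1(D-c)$ when it is nonnegative, and the constant $1$ otherwise. This is a copula density with bias $O(h^s)$.

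## 4 Exact sampling

### 4.1 Existence

We begin with a criterion that requires no smoothness. Its sufficiency part adapts the halving argument of Keane and O'Brien [11]. Inequalities between densities are meant almost everywhere.

**Proposition 4.1.** *Let $\mathcal M$ be a set of copulas that is compact in the uniform metric. For $C\in\mathcal M$, let $f_C$ be a probability density on the cube, and suppose that all $f_C$ dominate one function $g>0$. A rank sampler with output density $f_C$ for every $C\in\mathcal M$ exists if and only if the following condition holds.*

**(M)** *For all $C\in\mathcal M$ and $\eta>0$, there is a function $g'\ge0$ with $\int g'\ge1-\eta$ such that $f_{C'}\ge g'$ for all $C'\in\mathcal M$ near $C$.*

*Proof.* The probability of each rank configuration of size $n$ is continuous in $C$, since ties have probability zero.

For necessity, choose $n$ with $\mathrm P_C(N>n)\le\eta/2$. The law of $V$ on $\{N\le n\}$ is a finite combination of fixed measures, weighted by the rank probabilities. Near $C$, each weight is at least $1-\eta/2$ times its value at $C$. This gives (M).

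Now assume (M). By truncation and compactness, there are finitely many balls $B(C_i,\varepsilon_i)$ covering $\mathcal M$, probability densities $g_i$ and a constant $\Lambda$ such that
$$
g_i\le\Lambda g,\qquad f_C\ge\tfrac34g_i\quad\text{for }C\in\mathcal M\cap B(C_i,3\varepsilon_i).
$$
Select the first $i$ for which the empirical copula lies within $2\varepsilon_i$ of $C_i$, taking $i=1$ if there is none. Then draw from $g_i$.

The empirical copula is consistent uniformly over all copulas. For a large enough sample size, the selected index therefore satisfies $C\in B(C_i,3\varepsilon_i)$ with probability at least $1-1/(6\Lambda)$. The output density then obeys
$$
q_C\le\tfrac43f_C+\tfrac16g\le\tfrac32f_C .
$$
Hence $\tilde f_C=2f_C-q_C$ is a probability density dominating $g/2$. It also satisfies (M). Indeed, for $C'$ near $C$ we have $q_{C'}\le q_C+\eta g$, so $\tilde f_{C'}\ge(2g'-q_C-\eta g)_+$, and this function has integral at least $1-3\eta$.

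Repeating the construction gives $f_C=\sum_{k\ge1}2^{-k}q_C^{(k)}$, where each $q_C^{(k)}$ comes from a rank sampler of fixed size. Run the $k$th sampler with probability $2^{-k}$. $\Box$

**Remark 4.2.** Take $f_C=c$. The hypotheses and (M) hold whenever $(C,u)\mapsto c(u)$ is positive and continuous on $\mathcal M\times(0,1)^d$. Unbounded densities are allowed. For instance, one exact sampler serves the union of $\mathcal C$ with nonsingular Gaussian, Student, Gumbel and positively dependent Clayton families whose parameters range over compact sets.

Some prior restriction is necessary. The copulas with densities $1+\frac12\sin(2\pi ku_1)\sin(2\pi ku_2)$, $k\ge1$, together with their limit, the independence copula, violate (M).

### 4.2 An unbiased estimator that is a genuine copula

To control $N$, we select one term of a series at random, as in [15, 17]. Each term estimates the bias left by all its predecessors and is truncated to the known size of that bias. The truncation keeps the result nonnegative, and later terms repair its effect.

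**Proposition 4.3.** *There are a random integer $N$, independent of the data, and a function $\hat c$ computed from the ranks of $X_1,\dots,X_N$, such that:*

1. *$\hat c$ is always a copula density;*
2. *$\mathrm E\hat c(v)=c(v)$ for all $v\in[0,1]^d$ and all $F\in\mathcal F$;*
3. *$\mathrm P(N>n)\lesssim n^{-\gamma}$.*

*Proof.* Lemma 2.2 with $h=m^{-1/(2s+d)}$ provides rank estimators $\tilde c_m$ and a constant $A$ with $\|\tilde c_m(v)-c(v)\|_2\le Am^{-\gamma}$ for large $m$. Since $\gamma<1/2$, we can fix an integer $q$ with $q^{1/2-\gamma}\ge3$. Put
$$
a_0=\frac{\delta(1-q^{-\gamma})}{2d},\qquad a_k=a_0q^{-\gamma k},\qquad n_k=n_0q^k .
$$

Let $Y_0$ be the density of the member of a finite net of $\mathcal C$ that is nearest to the empirical copula of $n_0$ observations. It is a copula density with $Y_0\ge\delta$. Choose the net fine enough and $n_0$ large enough that $\|Y_0(v)-c(v)\|_2\le a_0$ for all $v$ and $C$, and that $An_0^{-\gamma}\le a_0/2$.

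We construct rank statistics $Y_k(v)$ from $n_k$ observations such that, for all $v$ and $C$,
$$
\|Y_k(v)-r_k(v)\|_2\le a_k,\qquad\text{where }r_k=c-\sum_{j<k}\mathrm EY_j .\tag{4.1}
$$
This holds for $k=0$. Suppose it holds for all $j<k$. Then $|r_k|=|r_{k-1}-\mathrm EY_{k-1}|\le a_{k-1}$, and $Y_j(v)$ has standard deviation at most $a_j$.

For each $j<k$, split the $n_k$ observations into $q^{k-j}$ blocks of size $n_j$, and let $\bar Y_j$ be the average of $Y_j$ over these blocks. By Minkowski's inequality, $Z_k=\tilde c_{n_k}-\sum_{j<k}\bar Y_j$ satisfies
$$
\|Z_k(v)-r_k(v)\|_2\le An_k^{-\gamma}+\sum_{j<k}a_jq^{-(k-j)/2}\le\frac{a_k}2+a_k\sum_{i\ge1}3^{-i}=a_k .
$$
Let $Y_k$ be $Z_k$ truncated to $[-a_{k-1},a_{k-1}]$. This interval contains $r_k(v)$, so (4.1) follows.

Choose $J$ independently of the data, with $\mathrm P(J=k)=w_k=(1-q^{-\gamma})q^{-\gamma(k-1)}$ for $k\ge1$. Put
$$
N=n_J,\qquad\hat c=Y_0+T_1Y_J/w_J .
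$$
The second term has vanishing margins and is bounded in absolute value by $2d\,a_{J-1}/w_J=\delta$. This proves 1.

Since $r_k\to0$ uniformly, $\sum_{k\ge1}\mathrm EY_k=c-\mathrm EY_0$. This function has vanishing margins, so
$$
\mathrm E\hat c=\mathrm EY_0+T_1(c-\mathrm EY_0)=c .
$$
Finally, $\mathrm P(N>n_k)=q^{-\gamma k}$, which proves 3. $\Box$

### 4.3 Lower bound

**Proposition 4.4.** *For every exact sampler, the tail $\bar p(n)=\sup_{F\in\mathcal F}\mathrm P(N>n)$ satisfies*
$$
\limsup_{n\to\infty}\,(n\log n)^\gamma\,\bar p(n)>0 .
$$

*Proof.* Suppose that $\bar p(n)=o\{(n\log n)^{-\gamma}\}$. Fix a nonzero smooth $\phi$ supported in $(0,1)$ with $|\phi|\le1$ and $\int\phi=0$, and put $\varphi(x)=\prod_j\phi(x_j)$. In Lemma 2.3, take $\psi=t\sum_k\tau_k\varphi_k$, where $t$ is a small constant times $h^s$. We shall let $h\to0$.

Let the $\tau_k$ be independent random signs. Independently, let $\theta$ have a fixed continuously differentiable density $\pi$ supported in $[-\theta_0,\theta_0]$. Probabilities below include this prior. Consider
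$$
\Psi=\sum_k\tau_k\varphi_k(V-\theta e_1),\qquad|\Psi|\le1 .
$$
Exactness gives $\mathrm E\Psi=t\,2^{-d}\int\varphi^2$. We derive a contradiction by showing that $\mathrm E\Psi=o(t)$.

The likelihood factorizes, so $\theta$ and the $\tau_k$ are independent given $\mathcal G_n$. The posterior density of $\theta$ is $\pi_n(\theta)\propto\pi(\theta)\prod_{i\le n}\{1+\theta\zeta'(X_{i,1})\}$, and
$$
\mathrm E(\tau_k\mid\mathcal G_n)=\tanh\sum_{i\le n}\operatorname{artanh}\{t\varphi_k(X_i)\}.\tag{4.2}
$$
Let $M_n=\max_k|\mathrm E(\tau_k\mid\mathcal G_n)|\le1$. For $A\in\mathcal G_n$ with $A\subset\{N\le n\}$,
$$
|\mathrm E(\Psi\mathbf 1_A)|\le\mathrm E(\mathbf 1_AM_n\Sigma_n),\qquad\Sigma_n=\sum_k\Bigl|\int\varphi_k(V-\theta e_1)\,\pi_n(\theta)\,d\theta\Bigr|\le1.\tag{4.3}
$$

Put $\lambda=\log(1/h)$. Choose powers of two $n_0\asymp h^{-1/4}$ and $n_1\asymp h^{-2s-d}/\lambda$. Then $(n_1\log n_1)^{-\gamma}\asymp t$ and $(n_1h^d\lambda)^{1/2}\asymp1/t$. We treat three ranges of $N$.

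- *The range $N\le n_0$.* In its first variable, $\varphi_k$ has a primitive that is supported in $Q_k$ and bounded by $h$. Integration by parts gives $\Sigma_n\le h\int|\pi_n'|$. Moreover,
$$
\mathrm E\int|\pi_n'|\le\int|\pi'|+2n\|\zeta'\|_\infty,\qquad M_n\le2tn .
$$
By (4.3), this range contributes $O(thn_0^2)=o(t)$.

- *The range $n_0<N\le n_1$.* Given the parameters, the summands in (4.2) are independent and bounded by $2t$. Their means and variances are $O(t^2h^d)$. For $n\le n_1$ we have $nt^2h^d\lesssim t(nh^d)^{1/2}$. Bernstein's inequality and a union bound over $k$ therefore give
$$
M_n\lesssim t(nh^d\lambda)^{1/2}+t\lambda
$$
outside an event of probability at most $h^{s+1}$. Apply (4.3) to $\{n/2<N\le n\}$ and sum over the powers of two $n\in(n_0,n_1]$. The total is at most a constant times
$$
t(h^d\lambda)^{1/2}\sum_n\bar p(n/2)\sqrt n+t\lambda\sum_n\bar p(n/2)+\lambda h^{s+1}.
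$$
Since $\gamma<1/2$, the first sum is $o(t\sqrt{n_1})$. The second is $O(n_0^{-\gamma})$. All three terms are thus $o(t)$.

- *The range $N>n_1$.* This contributes at most $\bar p(n_1)=o(t)$. $\Box$

### 4.4 The cost of exactness

**Theorem 4.5.** *Let $d\ge2$, $s>0$ and $\gamma=s/(2s+d)$.*

1. *There is an exact rank sampler with $\mathrm P(N>n)=O(n^{-\gamma})$. It draws from an unbiased estimator of $C$ that is a genuine copula, and $N$ is independent of the data.*
2. *No exact sampler has $\sup_{F\in\mathcal F}\mathrm P(N>n)=o\{(n\log n)^{-\gamma}\}$. In particular, $\sup_{F\in\mathcal F}\mathrm EN^a=\infty$ for every $a>\gamma$.*
3. *If the exact sampler may be chosen for a given budget $n$, then*
$$
\inf\ \sup_{F\in\mathcal F}\mathrm P(N>n)=n^{-\kappa+o(1)}.
$$

*Proof.* Parts 1 and 2 follow from Propositions 4.3 and 4.4 and Markov's inequality.

For part 3, interrupting an exact sampler at time $n$ gives a sampler of size $n$ with error at most $2\,\mathrm P(N>n)$. The lower bound thus follows from Theorem 3.3.

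Conversely, take $q_C$ from Proposition 3.1, with error bound $\varepsilon_n\asymp n^{-\kappa+\eta}$ for a small $\eta>0$. Put $w=2\varepsilon_n/\delta$, which is less than $1$ for large $n$. Then
$$
f_C=\frac{c-(1-w)q_C}{w}=c+\frac{1-w}{w}\,(c-q_C)\ge\frac\delta2
$$
is a probability density. It is continuous in $C$ in the supremum norm, because $q_C$ is a finite mixture of bounded densities with continuous weights. So (M) holds. Run the sampler of size $n$ with probability $1-w$, and otherwise run the sampler for $f_C$ given by Proposition 4.1. The output has density $c$, and $\mathrm P(N>n)\le w$. $\Box$

## 5 Concluding Remarks

Ranks can be converted into an exact sample from the copula. Repeating the sampler of Theorem 4.5 on unused observations gives independent draws from $C$. Every test or confidence set that is valid in finite samples for known margins thus has a sequential rank version with the same level on $\mathcal C$. A given budget $n$ can be met except with probability $n^{-\kappa+o(1)}$. Since $\gamma<\kappa$, no single exact sampler does this well for all budgets.

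The results also give the empirical beta copula an optimality property. Up to smoothness two, it has the minimax bias exponent among all estimators that are probability measures, in every dimension.

Our other constructions are meant to identify the limits of the problem. They use the constants $s$, $\delta$ and $L$, and we have not tried to make them practical. The subpolynomial factors in Theorem 3.3 and the logarithmic gap in Theorem 4.5 are not resolved. For $d\ge3$ and $s>2$, the optimal sampler of fixed size draws from a measure whose margins, given the data, need not be uniform. We do not know whether a genuine copula estimator attains $\kappa$ in that range.
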